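\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{con}[dfn]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\allowdisplaybreaks

\title{Two-Step Inertial Three-Operator Splitting without Feasibility or Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
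\maketitle

\begin{abstract}
\noindent This paper studies the two-step inertial Davis--Yin method of Iyiola, Jolaoso and Shehu when the sum of the three operators need not have a zero. We extend their convergence theorem to problems for which only the minimally perturbed, or normal, problem is solvable. For coercive convex minimization we assume neither feasibility nor the existence of a multiplier. We prove that the objective values of the iterates themselves converge to the optimal value of the nearest feasible problem, and that all weak cluster points solve that problem when its value is finite. This appears to be new even for the Douglas--Rachford method on feasible problems. An example in $\R^3$ shows that, for general monotone operators, the iterates can circle forever around a unique normal solution. A correction term restores convergence in that case.
\end{abstract}

\section{Introduction}
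\noindent In what follows, $H$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. An operator $A:H\to2^H$ with graph $G(A)$ is monotone when $\ip{u-u'}{x-x'}\ge0$ for all $(x,u),(x',u')\in G(A)$, and maximal monotone when it also has no proper monotone extension. Its resolvent is $J_A=(I+A)^{-1}$. For $\eta>0$, a map $C:H\to H$ is $\eta$-cocoercive when
$$\ip{Cx-Cx'}{x-x'}\ge\eta\|Cx-Cx'\|^2\qquad\forall x,x'\in H.$$
Given maximal monotone $A,B$ and an $\eta$-cocoercive $C$, we are concerned with the problem
\begin{equation}\label{prob}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx,
\end{equation}
whose solution set $\zer(A+B+C)$ may be empty.\\

\noindent Davis and Yin \cite{DY} solve \eqref{prob} by relaxed iterations of
\begin{equation}\label{T}
T:=I-J_{\gamma B}+J_{\gamma A}\circ(2J_{\gamma B}-I-\gamma C\circ J_{\gamma B}),
\end{equation}
with $0<\gamma<2\eta$. The range was enlarged to $\gamma<4\eta$ in \cite{AT,DP}, and one-step inertial versions appear in \cite{CVY,CTY,MFP}. Iyiola, Jolaoso and Shehu \cite{IJS} proposed the two-step inertial method
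\begin{equation}\label{ALG}
\begin{cases}
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
w_n=J_{\gamma B}y_n,\\
z_n=J_{\gamma A}(2w_n-y_n-\gamma Cw_n),\\
x_{n+1}=y_n-\rho(w_n-z_n).
\end{cases}
\end{equation}
Their main result \cite[Theorem 3.6]{IJS} assumes $\zer(A+B+C)\ne\emptyset$, $\gamma<2\eta$ and some inequalities between $\theta,\delta,\rho$. It states that $\{x_n\}$ converges weakly to a fixed point of $T$, that the \emph{shadow sequences} $\{w_n\}$ and $\{z_n\}$ converge weakly to a solution $x^*$, and that $\sum\|Cw_n-Cx^*\|^2<\infty$. The shadows converge strongly under uniform monotonicity or demiregularity.\\

\noindent Problems without zeros have been studied mostly for the Douglas--Rachford method, which is \eqref{ALG} with $C=0$, $\theta=\delta=0$ and $\rho=1$. There $x_n-x_{n+1}$ tends to the element $v$ of least norm in $\overline{\ran}(I-T)$ \cite{BBR,BR,Pazy}. Bauschke, Hare and Moursi \cite{BHM} used $v$ to define a perturbed inclusion, called the normal problem. Assuming that it is solvable, Bauschke and Moursi proved weak convergence of the shadows for two normal cones \cite{BM17} and later, under further domain conditions, for two subdifferentials \cite{BM24}. Solvability here includes the existence of a multiplier. Without multipliers, Ryu, Liu and Yin \cite{RLY} showed for feasible convex problems with no duality gap that the running means of the objective values tend to the optimal value, which is also their lower limit. Infeasible problems are treated for the augmented Lagrangian method, which involves no splitting, in \cite{ACT,DZ}.\\

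\noindent\textbf{Why the existence of a zero is restrictive.} The hypothesis fails for infeasible problems, and it can also fail for feasible problems with a unique minimizer.

\begin{exm}\label{entropy}
Minimize $\sum_i x_i\log x_i+h(x)$ over $\R^d_+\cap\mathcal A$, where $h$ is smooth and convex and $\mathcal A$ is an affine subspace. The entropy has no subgradient on the boundary of $\R^d_+$. Hence, if $\mathcal A$ contains no strictly positive point, the optimality condition \eqref{prob} has no solution, whether or not $\mathcal A$ meets $\R^d_+$. We shall see that the normal problem has none either.
\end{exm}

\noindent\textbf{Our contribution.} We analyse the unchanged method \eqref{ALG}, for a set of parameters containing all those of \cite{IJS}, without assuming $\zer(A+B+C)\neq\emptyset$.
\begin{itemize}
\item Theorem \ref{main} extends all four parts of \cite[Theorem 3.6]{IJS} to solvable normal problems. Its weak convergence statements need a structural hypothesis, which holds automatically when a zero exists. It also extends the shadow convergence of \cite{BM24} to three operators, to inertia, and to operators that are not subdifferentials.
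\item Theorem \ref{convex} removes solvability of the normal problem for coercive convex minimization. It gives convergence of the objective values without averaging or passing to a subsequence. In finite dimensions, the shadows approach the set of minimizers whenever this set is nonempty and bounded. We know of no earlier result of this kind, even for the Douglas--Rachford method.
\item Example \ref{counter} shows that the conclusion of \cite{BM24} is false for general maximal monotone operators, so some structural hypothesis is necessary. Corollary \ref{corrected} shows that none is needed after a correction term is added.
\end{itemize}

\noindent\textbf{Outline.} Section \ref{Sec2} describes the normal problem. Section \ref{Sec3} contains the convergence results, Section \ref{Sec4} the examples, and Section \ref{Sec5} some closing comments.

\section{Preliminaries}\label{Sec2}
\noindent We use standard facts of convex analysis and monotone operator theory as they appear in \cite{BC}. Let $0<\gamma<4\eta$, and put $R:=I-T$ and $\kappa:=1-\gamma/(4\eta)$. The \emph{parts} of $y\in H$ are the vectors
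$$w=J_{\gamma B}y,\quad b=y-w,\quad c=\gamma Cw,\quad z=J_{\gamma A}(w-b-c),\quad a=w-b-c-z.$$
They satisfy $Ry=w-z$ and
\begin{equation}\label{parts}
a\in\gamma Az,\qquad b\in\gamma Bw,\qquad c=\gamma Cw,\qquad a+b+c=w-z .
\end{equation}
Conversely, any $(w,z,a,b,c)$ satisfying \eqref{parts} are the parts of $w+b$. The next estimate is the one behind \cite{AT,DP}.

\begin{prop}\label{coco}
Let $y,\tilde y\in H$, let $\Delta$ denote differences of corresponding quantities, and let $\Delta r=Ry-R\tilde y$. Then $\ip{\Delta r}{\Delta y}\ge\kappa\|\Delta r\|^2+\Lambda(y,\tilde y)$, where
$$\Lambda(y,\tilde y):=\ip{\Delta a}{\Delta z}+\ip{\Delta b}{\Delta w}+\frac\eta\gamma\Big\|\Delta c-\frac{\gamma}{2\eta}\Delta r\Big\|^2$$
is a sum of three nonnegative terms.
\end{prop}
\begin{proof}
By \eqref{parts},
$$\ip{\Delta r}{\Delta y}=\|\Delta r\|^2+\ip{\Delta a}{\Delta z}+\ip{\Delta b}{\Delta w}+\ip{\Delta c}{\Delta w-\Delta r}.$$
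Use $\ip{\Delta c}{\Delta w}\ge(\eta/\gamma)\|\Delta c\|^2$ and complete the square.
\end{proof}

\noindent Thus $R$ is cocoercive and $\overline{\ran}R$ is convex. Its element $v$ of least norm satisfies
\begin{equation}\label{minv}
\ip{Ry-v}{v}\ge0\qquad\forall y\in H .
\end{equation}
Following \cite{BHM}, we set $F_v:=\{y:Ry=v\}$ and call the elements of
$$Z:=J_{\gamma B}(F_v)=\{x:\ v/\gamma\in A(x-v)+Bx+Cx\}$$
\emph{normal solutions}. If \eqref{prob} is solvable, then $v=0$ and $Z=\zer(A+B+C)$. The next two lemmas have Douglas--Rachford counterparts in \cite{BM16,BM24}.

\begin{lem}\label{ray}
Let $Z\ne\emptyset$. Then $\Lambda$ vanishes on $F_v\times F_v$, and $C$ is constant on $Z$. There is a decomposition $v=v_1+v_2$ with the following property. If $y\in F_v$ has parts $(w,z,a,b,c)$ and $t\ge0$, then $y-tv\in F_v$, with parts
$$(w-tv_1,\ z-tv_1,\ a+tv_2,\ b-tv_2,\ c).$$
\end{lem}
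\begin{proof}
The first two assertions follow from Proposition \ref{coco}. By the same proposition and \eqref{minv},
$$\kappa\|R(y-tv)-v\|^2\le-t\ip{R(y-tv)-v}{v}\le0,$$
so $y-tv\in F_v$. Since $\ip{\Delta b}{\Delta w}=0$ on $F_v$, the map $2J_{\gamma B}-I:w+b\mapsto w-b$ is an isometry there. It is therefore affine on the half-line $y-\R_+v$, and $J_{\gamma B}(y-tv)=w-tv_1$ for some $v_1$. As $J_{\gamma B}$ is nonexpansive, $v_1$ does not depend on $y$. The other parts are determined by \eqref{parts}.
\end{proof}

\noindent The \emph{gap vector} $v_D$ is the element of least norm in the closed convex set $\overline{\dom B-\dom A}$.

\begin{lem}\label{gap}
If the inclusion
\begin{equation}\label{gapprob}
0\in A(x-v_D)+Bx+Cx
\end{equation}
has a solution, then $v=v_D$, $v_1=0$, and $Z$ is its solution set.
\end{lem}
\begin{proof}
Let $x\in\dom B$ and $x-v_D\in\dom A$. The projection inequality gives $\ip{v_D}{w-x}\ge0$ for $w\in\dom B$ and $\ip{v_D}{x-v_D-z}\ge0$ for $z\in\dom A$. By maximality,
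$$Bx-\R_+v_D\subset Bx,\qquad A(x-v_D)+\R_+v_D\subset A(x-v_D).$$
So \eqref{gapprob} is equivalent to $v_D/\gamma\in A(x-v_D)+Bx+Cx$. Hence $v_D\in\ran R\subset\dom B-\dom A$, which gives $v=v_D$ and identifies $Z$. The first displayed inclusion gives $v_1=0$.
\end{proof}

\begin{lem}[\cite{BBR,BR,Pazy}]\label{BBR}
Let $S$ be an averaged nonexpansive self-map of a Hilbert space. For every $\xi$, the sequence $S^n\xi-S^{n+1}\xi$ converges strongly to the element of least norm in $\overline{\ran}(I-S)$.
\end{lem}

\noindent We shall use two alternative structural hypotheses. The first is a variant of Bruck's demipositivity \cite{Bruck}.

\begin{dfn}\rm
(a) A monotone operator $M$ has \emph{property} (P) if the conditions $(\bar x,\bar u),(x_n,u_n)\in G(M)$, $x_n\wto x$ and $\ip{u_n-\bar u}{x_n-\bar x}\to0$ imply $\bar u\in Mx$.

(b) For $p,q\in H$, let $M_{p,q}$ be the monotone operator with graph
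$$\{(x,u):\ (x-tp,u-tq)\in G(M)\text{ for all large }t\}.$$
When $Z\neq\emptyset$, we say that (Q) \emph{holds} if the three operators
$$A_\infty:=(\gamma A)_{v_1,-v_2},\qquad B_\infty:=(\gamma B)_{v_1,v_2},\qquad C_\infty:=(\gamma C)_{v_1,0}$$
are maximal monotone.
\end{dfn}

\begin{lem}\label{classes}
{\rm(a)} Subdifferentials of proper lower semicontinuous convex functions, cocoercive maps, strongly monotone operators, and finite sums of these have property {\rm(P)}.

{\rm(b)} If $\zer(A+B+C)\ne\emptyset$, then {\rm(Q)} holds.

{\rm(c)} If $\dim H<\infty$ and the graphs of $A,B,C$ are finite unions of polyhedra, then $Z\ne\emptyset$ and {\rm(Q)} holds.
\end{lem}
\begin{proof}
(a) For $M=\partial f$ we have
$$f(x_n)-\ip{\bar u}{x_n}\le f(\bar x)-\ip{\bar u}{\bar x}+\ip{u_n-\bar u}{x_n-\bar x},$$
so $x$ minimizes $f-\ip{\bar u}{\cdot}$. For cocoercive $M$ we have $u_n\to\bar u$, and $G(M)$ is sequentially weak-strong closed. For strongly monotone $M$ we have $x=\bar x$. For a sum, the inner product splits into nonnegative terms, each of which tends to $0$.

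(b) Here $v_1=v_2=0$, so the three operators are $\gamma A,\gamma B,\gamma C$.

(c) The resolvents and $R$ are piecewise affine. So $\ran R$ is closed and $Z\neq\emptyset$. Let $M_{p,q}$ be one of the three operators. By Lemma \ref{ray}, $G(M)$ contains a half-line with direction $-(p,q)$. For each $y$, the function $t\mapsto J_M(y-t(p+q))+tp$ is therefore bounded on $\R_+$. Being piecewise affine, it is eventually equal to a constant $x$. Then $y\in x+M_{p,q}x$, and Minty's theorem applies.
\end{proof}

\section{Our Contributions}\label{Sec3}

\subsection{Motivation from Uniform Motions}
\noindent When $v\ne0$, method \eqref{ALG} has no stationary orbit. We compare it instead with orbits of constant velocity. Suppose that $\mu:=1-\theta-\delta>0$, and write
$$\sigma:=\rho/\mu,\quad t_n:=n\sigma,\quad d_n:=x_n-x_{n-1},\quad r_n:=Ry_n,\quad e_n:=r_n-v.$$
Let $(w_n,z_n,a_n,b_n,c_n)$ be the parts of $y_n$, and put $u_n:=(x_n-\theta x_{n-1}-\delta x_{n-2})/\mu$. Then
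\begin{equation}\label{un}
d_{n+1}-\theta d_n-\delta d_{n-1}=-\rho r_n,\qquad u_{n+1}=u_n-\sigma r_n .
\end{equation}
The points $u_n,x_n,y_n$ differ by fixed linear combinations of $d_n$ and $d_{n-1}$.

For $\xi=(x,x',x'')\in H^3$, call $y=x+\theta(x-x')+\delta(x'-x'')$ its extrapolated point, and put $\TT\xi:=(y-\rho Ry,x,x')$. With $\xi_n:=(x_n,x_{n-1},x_{n-2})$, the method reads $\xi_{n+1}=\TT\xi_n$. Given any $y$, let $r=Ry$ and $x=y+(\theta+\delta)\sigma r$. Then
\begin{equation}\label{uniform}
\xi=(x,\,x+\sigma r,\,x+2\sigma r)\quad\text{satisfies}\quad \xi-\TT\xi=\sigma(r,r,r).
\end{equation}
To each $\bar y\in H$ we attach the \emph{uniform motion}
$$\bar y_n:=\bar y-t_nv,\qquad \bar x_n:=\bar y_n+(\theta+\delta)\sigma v,\qquad\bar\xi_n:=(\bar x_n,\bar x_{n-1},\bar x_{n-2}).$$
By \eqref{uniform}, $\bar\xi_{n+1}=\TT\bar\xi_n$ whenever $\bar y_n\in F_v$. By Lemma \ref{ray}, this holds for all large $n$ if $\bar y\in F_\infty:=F_v+\R_+v$.

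\subsection{Convergence Analysis}

\begin{asm}\label{asm}
$A$ and $B$ are maximal monotone, $C$ is $\eta$-cocoercive, $0<\gamma<4\eta$, and $x_{-1},x_0,x_1\in H$ are arbitrary.
\end{asm}

\begin{con}\label{con}
(i) $\rho>0$ and $-1<\delta<1-|\theta|$.

(ii) With $\nu:=2\kappa/\rho-1$, for all $t\in\R$,
$$\Pi(t):=\nu|1-\theta e^{it}-\delta e^{2it}|^2-\theta(1+\theta)-\delta(1+\delta)-2\delta(1+\theta)\cos t>0 .$$
\end{con}

\noindent Both are in force from now on. The letter $K$ denotes positive constants that may change from line to line but do not depend on any iteration index.

\begin{rem}\label{contains}
Condition 3.2 of \cite{IJS} implies Condition \ref{con}. With $\lambda=\rho/(2\kappa)$, it gives $0<\lambda<1$, $0\le\theta<1$, $\theta-1<\delta\le0$ and
$$\Pi_0:=(1-\lambda)(1-\theta)^2-\lambda\theta(1+\theta)+(2\theta-\lambda+2)\delta+(1-2\lambda)\delta^2>0.$$
Using $|1-\theta e^{it}-\delta e^{2it}|\ge1-\theta+\delta$ and $\cos t\ge-1$, we find $\lambda\Pi(t)\ge\Pi_0-4(1-\lambda)\theta\delta>0$.
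\end{rem}

\noindent We first show that $\TT$ is averaged in a suitable norm. This is an instance of the Kalman--Yakubovich--Popov lemma (see \cite{Rantzer}), for which we include a direct proof.

\begin{lem}\label{norm}
There are $\epsilon_0>0$ and a positive definite quadratic form $\QQ$ in two vector variables, with coefficients depending only on $\theta,\delta,\rho,\kappa$, such that
$$V(x,x',x''):=\mu^{-1}\|x-\theta x'-\delta x''\|^2+\QQ(x-x',x'-x'')$$
has the following property. For all $\xi,\tilde\xi\in H^3$, with extrapolated points $y,\tilde y$,
\begin{multline}\label{descent}
V(\TT\xi-\TT\tilde\xi)+\epsilon_0\big(\|(I-\TT)\xi-(I-\TT)\tilde\xi\|^2+\|Ry-R\tilde y\|^2+\Lambda(y,\tilde y)\big)\\
\le V(\xi-\tilde\xi).
\end{multline}
In particular, $\TT$ is averaged for the equivalent Hilbert norm $V^{1/2}$.
\end{lem}
\begin{proof}
Take arbitrary $x^+,x,x',x''\in H$. Put $\zeta_0=x^+-x$, $\zeta_1=x-x'$, $\zeta_2=x'-x''$, $y=x+\theta\zeta_1+\delta\zeta_2$ and $r=(y-x^+)/\rho$. With $\Gamma(x,x',x''):=\|x\|^2-\theta\|x'\|^2-\delta\|x''\|^2$, expanding the squares gives
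$$\Gamma(x^+,x,x')+2\rho\big(\ip{r}{y}-\kappa\|r\|^2\big)+\sum_{j,k=0}^2q_{jk}\ip{\zeta_j}{\zeta_k}=\Gamma(x,x',x''),$$
where $(q_{jk})$ is the symmetric matrix of the form
$$\nu\|\zeta_0-\theta\zeta_1-\delta\zeta_2\|^2-\theta(1+\theta)\|\zeta_1\|^2-2\delta(1+\theta)\ip{\zeta_1}{\zeta_2}-\delta(1+\delta)\|\zeta_2\|^2.$$
Note that $\sum q_{jk}e^{i(j-k)t}=\Pi(t)$. Let $3\epsilon=\min\Pi$. By the Fej\'er--Riesz theorem, $\Pi(t)-3\epsilon=|l_0+l_1e^{it}+l_2e^{2it}|^2$ with real $l_j$. The matrix $(m_{jk})=(q_{jk}-l_jl_k)-\epsilon I$ then has zero sum along every diagonal. Its form is thus $\QQ_0(\zeta_0,\zeta_1)-\QQ_0(\zeta_1,\zeta_2)$, where
$$\QQ_0(\zeta,\zeta')=m_{00}\|\zeta\|^2+2m_{01}\ip{\zeta}{\zeta'}-m_{22}\|\zeta'\|^2.$$
Hence $V(x,x',x''):=\Gamma(x,x',x'')+\QQ_0(\zeta_1,\zeta_2)$ satisfies
\begin{equation}\label{kyp}
V(x^+,x,x')+\epsilon\sum_{j=0}^2\|\zeta_j\|^2+2\rho\big(\ip{r}{y}-\kappa\|r\|^2\big)\le V(x,x',x'').
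\end{equation}
The form $V-\mu^{-1}\|x-\theta x'-\delta x''\|^2$ is unchanged by a common translation of $x,x',x''$, so it is a form $\QQ(\zeta_1,\zeta_2)$. For $r=0$, that is $\zeta_0=\theta\zeta_1+\delta\zeta_2$, inequality \eqref{kyp} yields
$$\QQ(\zeta_0,\zeta_1)+\epsilon(\|\zeta_1\|^2+\|\zeta_2\|^2)\le\QQ(\zeta_1,\zeta_2).$$
By Condition \ref{con}(i), all solutions of this linear recurrence tend to $0$. Iterating gives $\QQ(\zeta_1,\zeta_2)\ge\epsilon(\|\zeta_1\|^2+\|\zeta_2\|^2)$.

Finally, apply \eqref{kyp} with $(x,x',x'')=\xi-\tilde\xi$ and $(x^+,x,x')=\TT\xi-\TT\tilde\xi$. Proposition \ref{coco} and the identity $\rho r=\theta\zeta_1+\delta\zeta_2-\zeta_0$ give \eqref{descent} for small $\epsilon_0$.
\end{proof}

\noindent The next lemma needs no solvability at all. Put $E_{n,k}:=\sum_{j=0}^{k-1}e_{n+j}$ and
$$D_k(n):=V(\xi_{n+k}-\xi_n)-\mu\sigma^2k^2\|v\|^2 .$$
By \eqref{un}, we have $u_n-u_{n+k}=\sigma(E_{n,k}+kv)$, and so
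\begin{equation}\label{Dk}
D_k(n)=\mu\sigma^2\big(\|E_{n,k}\|^2+2k\ip{E_{n,k}}{v}\big)+\QQ(d_{n+k}-d_n,\,d_{n+k-1}-d_{n-1}).
\end{equation}
All three terms are nonnegative, the second by \eqref{minv}.

\begin{lem}\label{free}
We have $r_n\to v$ and $d_n\to-\sigma v$. For every $k\ge1$, the sequence $D_k(\cdot)$ is nonincreasing, and
\begin{equation}\label{lag}
\epsilon_0\sum_{n\ge N}\|e_{n+k}-e_n\|^2\le D_k(N)\qquad\forall N\ge1.
\end{equation}
The last term of \eqref{Dk} is bounded uniformly in $n$ and $k$, and for $k=1$ it is summable in $n$.
\end{lem}
\begin{proof}
By Lemmas \ref{BBR} and \ref{norm}, $\xi_n-\xi_{n+1}$ converges to the minimizer of $V$ on $\overline{\ran}(I-\TT)$. So $\{d_n\}$ converges. By \eqref{un}, $r_n\to r_\infty\in\overline{\ran}R$, and the minimizer is $\sigma(r_\infty,r_\infty,r_\infty)$. Since $V(r,r,r)=\mu\|r\|^2$, it follows from \eqref{uniform} that $\|r_\infty\|\le\|Ry\|$ for all $y$. Thus $r_\infty=v$. The uniform bound holds because $\{d_n\}$ is bounded. The other assertions follow by applying \eqref{descent} to $\xi_{n+k},\xi_n$ and summing over $n$.
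\end{proof}

\begin{lem}\label{bounded}
Let $Z\ne\emptyset$, $\bar y\in F_\infty$ and $\hat y_n:=y_n+t_nv$. Then $\lim\|\hat y_n-\bar y\|$ exists and
$$\sum_n\big(\|e_n\|^2+\|d_n+\sigma v\|^2+\Lambda(y_n,\bar y-t_nv)\big)<\infty .$$
The same holds if errors $\varepsilon_n$ with $\sum\|\varepsilon_n\|<\infty$ are added to the last line of \eqref{ALG}.
\end{lem}
\begin{proof}
Let $\{\bar\xi_n\}$ be the uniform motion of $\bar y$, and let $V_n:=V(\xi_n-\bar\xi_n)$. For large $n$, \eqref{descent} gives $V_{n+1}^{1/2}\le V_n^{1/2}+K\|\varepsilon_n\|$, so $\{V_n\}$ converges. Consequently $V_{n+1}\le V(\TT\xi_n-\TT\bar\xi_n)+K\|\varepsilon_n\|$, and summing \eqref{descent} shows that the series is finite. Since $d_n+\sigma v\to0$, we also have $V_n-\mu\|\hat y_n-\bar y\|^2\to0$.
\end{proof}

\noindent Recall that $M$ is uniformly monotone on a set if $\ip{u-u'}{x-x'}\ge\phi(\|x-x'\|)$ for $x,x'$ in the set, $u\in Mx$ and $u'\in Mx'$, where $\phi\ge0$ is nondecreasing and vanishes only at $0$. The map $C$ is demiregular at $x$ if $x_n\wto x$ and $Cx_n\to Cx$ imply $x_n\to x$.

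\begin{thm}\label{main}
Let Assumption \ref{asm} and Condition \ref{con} hold, and let $Z\ne\emptyset$. The sequences generated by \eqref{ALG} have the following properties.
\begin{itemize}
\item[\rm(i)] $\{x_n+t_nv\}$ and $\{w_n+t_nv_1\}$ are bounded. If {\rm(Q)} holds, then $y_n+t_nv\wto y^*\in F_\infty$ and $x_n+t_nv\wto y^*+(\theta+\delta)\sigma v$.
\item[\rm(ii)] $\sum\|Cw_n-Cx^*\|^2<\infty$ for every $x^*\in Z$, and $\|w_n-z_n-v\|=o(n^{-1/2})$.
\item[\rm(iii)] Suppose that {\rm(Q)} holds, or that $v_1=0$ and $A,B$ have property {\rm(P)}. Then $w_n+t_nv_1\wto x^*$ and $z_n+t_nv_1\wto x^*-v$ for some $x^*\in Z+\R_+v_1$.
\item[\rm(iv)] We have $w_n\to x^*\in Z$ and $z_n\to x^*-v$ strongly in each of these cases:
\begin{itemize}
\item[\rm(a)] one of $A,B,C$ is uniformly monotone on every bounded subset of its domain;
\item[\rm(b)] $v_1=0$, the hypothesis of {\rm(iii)} holds, and $C$ is demiregular at every point of $Z$.
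\end{itemize}
\end{itemize}
Except for the rate in {\rm(ii)}, all of this remains true with summable errors as in Lemma \ref{bounded}.
\end{thm}

\noindent If $\zer(A+B+C)\ne\emptyset$, then $v=v_1=0$, (Q) holds, and $F_\infty$ is the fixed point set of $T$. In view of Remark \ref{contains}, Theorem \ref{main} therefore contains \cite[Theorem 3.6]{IJS}.

\begin{proof}
Fix $\bar y\in F_v$, with parts $(\bar w,\bar z,\bar a,\bar b,\bar c)$, and put
$$\hat w_n=w_n+t_nv_1,\quad \hat z_n=z_n+t_nv_1,\quad \hat a_n=a_n-t_nv_2,\quad \hat b_n=b_n+t_nv_2 .$$
Then $\hat y_n=\hat w_n+\hat b_n$, $\hat z_n=\hat w_n-r_n$ and $\hat a_n=r_n-c_n-\hat b_n$. Lemmas \ref{ray} and \ref{bounded} give $\|\hat w_n-\bar w\|\le\|\hat y_n-\bar y\|$ and
\begin{equation}\label{gaps}
\ip{\hat a_n-\bar a}{\hat z_n-\bar z}\to0,\qquad\ip{\hat b_n-\bar b}{\hat w_n-\bar w}\to0,\qquad\sum\|c_n-\bar c\|^2<\infty .
\end{equation}

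\noindent(i) Boundedness is now clear. Assume (Q). We adapt the demiclosedness argument of \cite{Svaiter}. Consider any subsequence along which $\hat w_n\wto w$ and $\hat b_n\wto b$, and refine it so that $\ip{\hat w_n-w}{\hat b_n-b}\to\ell$. Since $r_n\to v$ and $c_n\to\bar c$ strongly,
$$\hat z_n\wto z:=w-v,\qquad\hat a_n\wto a:=v-\bar c-b,\qquad\ip{\hat z_n-z}{\hat a_n-a}\to-\ell .$$
If $(x,u)\in G(B_\infty)$, then $(x-t_nv_1,u-t_nv_2)\in G(\gamma B)$ for large $n$, and so $\ip{\hat w_n-x}{\hat b_n-u}\ge0$. Arguing likewise for $A$ and $C$ and passing to the limit, we get
\begin{align*}
\ip{w-x}{b-u}&\ge-\ell&&\forall(x,u)\in G(B_\infty),\\
\ip{z-x}{a-u}&\ge\ell&&\forall(x,u)\in G(A_\infty),\\
\ip{w-x}{\bar c-u}&\ge0&&\forall(x,u)\in G(C_\infty).
\end{align*}
If $\ell\le0$, maximality gives $b\in B_\infty w$, and the choice $(x,u)=(w,b)$ forces $\ell=0$. If $\ell\ge0$, the second line forces $\ell=0$ in the same way. So $\ell=0$, and $b\in B_\infty w$, $a\in A_\infty z$, $\bar c\in C_\infty w$. Since $a+b+\bar c=v=w-z$, we conclude from \eqref{parts} that
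\begin{equation}\label{cluster}
w+b-tv\in F_v\quad\text{and}\quad w-tv_1\in Z\qquad\text{for all large }t.
\end{equation}
Thus every weak cluster point of $\{\hat y_n\}$ lies in $F_\infty$. Lemma \ref{bounded} and Opial's lemma give $\hat y_n\wto y^*\in F_\infty$. Finally, $x_n-y_n\to(\theta+\delta)\sigma v$.\\

\noindent(ii) The series is finite by \eqref{gaps}. By (i) and \eqref{un}, $\{E_{1,n}\}$ is bounded, so $\sum\ip{e_n}{v}<\infty$. Together with \eqref{Dk} and Lemmas \ref{free} and \ref{bounded}, this gives $\sum D_1(n)<\infty$. As $D_1$ is nonincreasing, $\mu\sigma^2\|e_n\|^2\le D_1(n)=o(1/n)$. This is the only place where the absence of errors is used.\\

\noindent(iii) Under (Q), the proof of (i) shows that every weak cluster point of $\{\hat w_n\}$ equals $J_{B_\infty}y^*$. This point lies in $Z+\R_+v_1$ by \eqref{cluster}.

Now let $v_1=0$ and let $A,B$ have property (P). The affine function $t\mapsto\ip{b_n-\bar b+tv}{w_n-\bar w}$ is nonnegative on $\R_+$ by Lemma \ref{ray}, and hence nondecreasing. Its value at $t_n$ tends to $0$ by \eqref{gaps}. Therefore $\ip{b_n-\bar b}{w_n-\bar w}\to0$, and similarly $\ip{a_n-\bar a}{z_n-\bar z}\to0$. If $w$ is a weak cluster point of $\{w_n\}$, it follows that
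$$\bar b\in\gamma Bw,\qquad\bar a\in\gamma A(w-v),\qquad\bar c=\gamma Cw .$$
Hence $w+\bar b\in F_v$ and $w\in Z$.

Let $w',w''$ be two such points. Apply \eqref{gaps} with $w'+\bar b$ and $w''+\bar b$ in place of $\bar y$, and subtract. This gives $\ip{\hat b_n-\bar b}{w'-w''}\to0$. Lemma \ref{bounded}, applied to the same two points, shows that $\ip{\hat y_n}{w'-w''}$ converges. So $\ip{w_n}{w'-w''}$ converges, and $w'=w''$. In both cases the assertion on $\{z_n\}$ follows from $r_n\to v$.\\

\noindent(iv) In case (a), the points $\bar y$ and $\bar y-v$ have $\Lambda=0$ and $\Delta w=\Delta z=v_1$. Uniform monotonicity forces $v_1=0$, so $\{w_n\}$ and $\{z_n\}$ are bounded. Since $\bar a+t_nv\in\gamma A\bar z$ and $\bar b-t_nv\in\gamma B\bar w$, we get from \eqref{gaps} that $\phi(\|z_n-\bar z\|)\to0$ or $\phi(\|w_n-\bar w\|)\to0$. Both limits follow from $r_n\to v$. Case (b) follows from (ii) and (iii).
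\end{proof}

\noindent Lemmas \ref{gap} and \ref{classes} turn the theorem into statements about the data.

\begin{cor}\label{data}
{\rm(a)} Let $A,B$ have property {\rm(P)}, as subdifferentials do. If \eqref{gapprob} has a solution, then $\{w_n\}$ converges weakly to one.

{\rm(b)} If $\dim H<\infty$ and the graphs of $A,B,C$ are finite unions of polyhedra, then $\{x_n+t_nv\}$ and $\{w_n+t_nv_1\}$ always converge.
\end{cor}

\noindent By Theorem \ref{main}(i), the vector $v^{(n)}:=(x_1-x_{n+1})/t_n$ satisfies $\|v^{(n)}-v\|=O(1/n)$. Without inertia this estimate is known \cite{ADLL,PR}. It allows us to subtract the drift in a second, slower run, which adds only $\sqrt n$ iterations to the first $n$.

\begin{cor}\label{corrected}
Let $Z\neq\emptyset$. Generate $x'_k,y'_k,w'_k,z'_k$ by \eqref{ALG}, with its last line replaced by
$$x'_{k+1}=y'_k-\rho\big(w'_k-z'_k-v^{(k^2)}\big).$$
Then $x'_k\wto y^*\in F_v$ and $w'_k\wto J_{\gamma B}y^*\in Z$. None of {\rm(P)}, {\rm(Q)} or $v_1=0$ is required.
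\end{cor}
\begin{proof}
The operator $A':=A(\cdot-v)-v/\gamma$ satisfies $J_{\gamma A'}=v+J_{\gamma A}$ and $\zer(A'+B+C)=Z$. The second run is \eqref{ALG} for $(A',B,C)$, with the summable errors $\rho(v^{(k^2)}-v)$. Apply Theorem \ref{main} and Lemma \ref{classes}(b) to this triple.
\end{proof}

\subsection{Convex Minimization without Multipliers}
\noindent We now allow $Z=\emptyset$. Let $A=\partial f$, $B=\partial g$ and $C=\nabla h$, where $f,g$ are proper, lower semicontinuous and convex, and $h$ is convex with $\eta^{-1}$-Lipschitz gradient. Then $v_D$ is the element of least norm in $\overline{\dom g-\dom f}$. Put
$$\Theta(w,z):=f(z)+g(w)+h(w),\qquad\Phi(x):=\Theta(x,x-v_D).$$
For a feasible problem, $v_D=0$ and $\Phi=f+g+h$. We assume coercivity in the following form: there are $\alpha,\beta>0$ such that
\begin{equation}\label{coer}
\Theta(w,z)\ge\alpha\|w\|-\beta(1+\|w-z\|)\qquad\forall w,z\in H .
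\end{equation}
Since the three functions have affine minorants, \eqref{coer} holds if one of them is supercoercive, for instance strongly convex or with bounded domain. It also holds if one is coercive and the others are bounded below.

\begin{thm}\label{convex}
Let Assumption \ref{asm}, Condition \ref{con} and \eqref{coer} hold. Then $w_n-z_n\to v_D$ and
$$f(z_n)+g(w_n)+h(w_n)\to\inf\Phi\in(-\infty,+\infty].$$
If $\Phi\not\equiv+\infty$, then $\Phi$ has a minimizer $x^*$, and the following hold.
\begin{itemize}
\item[\rm(i)] $\|w_n-z_n-v_D\|=O(n^{-1/2})$.
\item[\rm(ii)] $\nabla h(w_n)\to\nabla h(x^*)$.
\item[\rm(iii)] $\{w_n\}$ is bounded, and all its weak cluster points minimize $\Phi$. In particular, $w_n\wto x^*$ if the minimizer is unique.
\item[\rm(iv)] $w_n\to x^*$ if one of $f,g,h$ is uniformly convex on bounded subsets of its domain.
\end{itemize}
\end{thm}

\noindent There may now be no uniform motion to compare with. We show instead that $\|E_{1,n}\|=o(\sqrt n)$ and $\|e_n\|=O(1/\sqrt n)$, and that the product of these quantities controls the objective error. For the second bound we compare each iterate with earlier ones, as in last-iterate analyses of subgradient methods \cite{SZ}, and then use \eqref{lag} for lags up to $\sqrt n$.

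\begin{proof}
\emph{Step 1: $v=v_D$.} Fix $d\in\dom g-\dom f$. By the projection inequality, $\ip{v_D}{\cdot}$ is bounded above on $\dom f$. By \eqref{coer}, the function
$$\gamma\Theta(w,z)-\ip{v_D}{z}+k\|w-z-d\|^2$$
therefore has a minimizer $(w,z)$ for each $k\ge1$, and $w-z\to d$ as $k\to\infty$. The optimality conditions give $a\in\gamma Az$, $b\in\gamma Bw$ and $c=\gamma Cw$ with $a+b+c=v_D$. Since $w-b-c=(z+a)+(w-z-v_D)$, nonexpansiveness of $J_{\gamma A}$ yields
$$\|R(w+b)-v_D\|\le2\|w-z-v_D\|.$$
Letting $k\to\infty$ and then $d\to v_D$ gives $v_D\in\overline{\ran}R$. As $\ran R\subset\dom g-\dom f$, we have $v=v_D$. Lemma \ref{free} gives $w_n-z_n\to v_D$.

For any sequences $\{w'_n\},\{z'_n\}$,
\begin{equation}\label{liminf}
w'_n-z'_n\to v\quad\Longrightarrow\quad\liminf\Theta(w'_n,z'_n)\ge\inf\Phi .
\end{equation}
Indeed, a subsequence on which $\Theta$ is bounded above is bounded by \eqref{coer}. It has a weak cluster point $(x,x-v)$, and $\Theta$ is weakly lower semicontinuous. This settles the case $\Phi\equiv+\infty$. From now on $\Phi$ is proper. It is coercive by \eqref{coer}, so it has a minimizer $x^*$.\\

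\noindent\emph{Step 2: two inequalities.} Put $z^*:=x^*-v$ and
$$\Psi(w,z):=\gamma\big(\Theta(w,z)-\min\Phi\big)+\ip{v}{z^*-z},\qquad\Psi_n:=\Psi(w_n,z_n).$$
The projection inequality gives $\ip{v}{z^*-z}\ge0$ on $\dom f$. Hence
\begin{equation}\label{Psi}
\Psi_n\ge\gamma\big(\Theta(w_n,z_n)-\min\Phi\big),\qquad\liminf\Psi_n\ge0 .
\end{equation}
Let $p_n:=b_n+c_n$ and $L_n:=\Psi_n-\ip{e_n}{p_n+z_n-z^*}$. By \eqref{parts}, $(p_m,e_m-p_m)\in\partial\Psi(w_m,z_m)$, which means that
$$\Psi(w,z)\ge L_m+\ip{p_m}{w-z-v}+\ip{e_m}{z-z^*}\qquad\forall w,z\in H.$$
Taking $(w,z)=(x^*,z^*)$ and $(w,z)=(w_n,z_n)$, we obtain
\begin{equation}\label{two}
L_m\le0,\qquad\ip{e_n}{p_m-p_n}\le L_n-L_m+\ip{e_n-e_m}{z_n-z^*}.
\end{equation}
Put $\omega_n:=1+\|w_n\|$ and $\Psi_n^+:=\max\{\Psi_n,0\}$. We have $p_n=y_n-w_n+c_n$, the map $C$ is Lipschitz, and $\{y_n-u_n\}$ and $\{r_n\}$ are bounded by Lemma \ref{free}. With \eqref{coer} and \eqref{Psi}, this gives
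\begin{equation}\label{omega}
\|p_n-u_n\|+\|z_n-z^*\|\le K\omega_n,\qquad\omega_n\le K(1+\Psi_n^+).
\end{equation}

\noindent\emph{Step 3: the residual controls the objective.} We have $u_n=u_1-\sigma E_{1,n-1}-t_{n-1}v$ and $\ip{e_n}{v}\ge0$. So $L_n\le0$ and \eqref{omega} give
$$\Psi_n\le-\sigma\ip{e_n}{E_{1,n-1}}+K\|e_n\|(1+\Psi_n^+).$$
Since $e_n\to0$ and $\liminf\Psi_n\ge0$, it follows that
$$\tfrac12\Psi_n^+\le-\sigma\ip{e_n}{E_{1,n-1}}+o(1).$$
In particular, $\|E_{1,n}\|^2-\|E_{1,n-1}\|^2=2\ip{e_n}{E_{1,n-1}}+\|e_n\|^2$ has upper limit at most $0$. Thus $\|E_{1,n}\|=o(\sqrt n)$, and
\begin{equation}\label{small}
\Psi_n^+=o\big(1+\sqrt n\,\|e_n\|\big).
\end{equation}

\noindent\emph{Step 4: the shadows control the residual.} Put
$$X_n:=1+\max_{m\le n}\sqrt m\,\|e_m\|,\qquad W_n:=\max_{m\le n}\omega_m .$$
We claim that $X_n\le KW_n$. Fix $N\ge2$, and write $X=X_{4N}$, $W=W_{4N}$ and $k_0=\lceil\sqrt N\rceil$, so that $2\le k_0\le N$. Let $1\le m\le3N$ and $1\le k\le k_0$. Use \eqref{two} with $n=m+j$, together with \eqref{omega} and the identities
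$$u_m-u_{m+j}=\sigma(E_{m,j}+jv),\qquad 2\ip{e_{m+j}}{E_{m,j}}=\|E_{m,j+1}\|^2-\|E_{m,j}\|^2-\|e_{m+j}\|^2 .$$
Summing over $0\le j<k$ and using $\|e_n\|^2\le K\|e_n\|$, we get
\begin{equation}\label{window}
\frac\sigma2\|E_{m,k}\|^2+\sigma\sum_{j<k}j\ip{e_{m+j}}{v}\le\sum_{j<k}\Big(L_{m+j}-L_m+KW\big(\|e_m\|+\|e_{m+j}\|\big)\Big).
\end{equation}
The left side is nonnegative, so the case $m=1$ gives $-\sum_{n=1}^kL_n\le KWk$. Since $L_n\le0$, we deduce that
$$\sum_{m=1}^{3N}(L_{m+j}-L_m)\le-\sum_{n=1}^jL_n\le KWj\qquad(0\le j<k_0).$$
Also $\sum_{n\le4N}\|e_n\|\le4\sqrt NX$. The sum of the right sides of \eqref{window} over $m\le3N$ is therefore at most $KW(k^2+k\sqrt NX)\le KNWX$. On the left, for $k=k_0$, each $\ip{e_n}{v}$ with $N\le n\le3N$ receives the weight $\sigma k_0(k_0-1)/2\ge\sigma N/4$. Hence
\begin{equation}\label{sums}
\sum_{m=1}^{3N}\|E_{m,k}\|^2\le KNWX\quad(k\le k_0),\qquad\sum_{n=N}^{3N}\ip{e_n}{v}\le KWX .
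\end{equation}
By Lemma \ref{free}, \eqref{Dk} and \eqref{sums}, for $1\le k\le k_0$,
$$ND_k(2N)\le\sum_{m=N+1}^{2N}D_k(m)\le K\big(NWX+k^2WX+N\big)\le KNWX .$$
So \eqref{lag} gives $\sum_{n\ge2N}\|e_{n+k}-e_n\|^2\le KWX$. Now
$$e_n=\frac{E_{n,k_0}}{k_0}-\frac1{k_0}\sum_{k<k_0}(e_{n+k}-e_n),$$
and consequently
$$\sum_{n=2N}^{3N}\|e_n\|^2\le\frac2{k_0^2}\sum_{n=2N}^{3N}\|E_{n,k_0}\|^2+\frac2{k_0}\sum_{k<k_0}\sum_{n\ge2N}\|e_{n+k}-e_n\|^2\le KWX .$$
Using \eqref{Dk} with $k=1$, whose last term is summable, and \eqref{sums} again, we obtain
$$ND_1(3N)\le\sum_{n=2N}^{3N}D_1(n)\le KWX.$$
For $n\ge8$, take $N=\lfloor n/4\rfloor$. Then $n\|e_n\|^2\le KnD_1(3N)\le KW_nX_n$. The right side is nondecreasing in $n$ and $W_nX_n\ge1$, so $X_n^2\le KW_nX_n$. This proves the claim.\\

\noindent\emph{Step 5: conclusion.} If $X_n\to\infty$, then \eqref{omega} and \eqref{small} give $W_n=o(X_n)$, contrary to Step 4. So $\{X_n\}$ is bounded, which is (i). Now \eqref{small} gives $\Psi_n^+\to0$. By \eqref{liminf} and \eqref{Psi}, $\Theta(w_n,z_n)\to\min\Phi$. Part (iii) follows from \eqref{omega} and weak lower semicontinuity.

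Applying \eqref{liminf} to midpoints, we see that
$$\tfrac12\Theta(w_n,z_n)+\tfrac12\Theta(x^*,z^*)-\Theta\Big(\frac{w_n+x^*}2,\frac{z_n+z^*}2\Big)\to0 .$$
This is the sum of the corresponding nonnegative expressions for $f$, $g$ and $h$, so each of them tends to $0$. That proves (iv). The expression for $h$ is at least $\frac\eta8\|\nabla h(w_n)-\nabla h(x^*)\|^2$, because
$$h(x)\ge h(x')+\ip{\nabla h(x')}{x-x'}+\tfrac\eta2\|\nabla h(x)-\nabla h(x')\|^2\qquad\forall x,x'\in H.$$
That proves (ii).
\end{proof}

\begin{cor}\label{finite}
Let $\dim H<\infty$, and let $\operatorname{argmin}\Phi$ be nonempty and bounded. Then the objective values converge to $\min\Phi$, and $\operatorname{dist}(w_n,\operatorname{argmin}\Phi)\to0$.
\end{cor}
\begin{proof}
It suffices to verify \eqref{coer}. If it fails, there are $w^k,z^k$ with
$$\Theta(w^k,z^k)<\|w^k\|/k-k(1+\|w^k-z^k\|).$$
As $\Theta$ has an affine minorant, $(1+\|w^k-z^k\|)/\|w^k\|\to0$. Along a subsequence, $(w^k,z^k)/\|w^k\|\to(d,d)$ with $\|d\|=1$. Let $x^*$ minimize $\Phi$ and let $t>0$. Take convex combinations of $(x^*,x^*-v_D)$ and $(w^k,z^k)$, giving the latter the weight $t/\|w^k\|$. In the limit, $\Phi(x^*+td)\le\Phi(x^*)$. This contradicts the boundedness of $\operatorname{argmin}\Phi$.
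\end{proof}

\section{Illustrative Examples}\label{Sec4}

\begin{exm}[Entropy minimization]
In Example \ref{entropy}, let $f$ be the indicator function of $\mathcal A\neq\emptyset$ and $g$ the entropy, and let $\nabla h$ be $\eta^{-1}$-Lipschitz. The function $g$ is supercoercive and strictly convex. The set $\dom g-\dom f$ is a polyhedron, so it contains $v_D$, and $\Phi$ is proper. By Theorem \ref{convex}, $\{w_n\}$ converges to the minimizer of $g+h$ on $v_D+\mathcal A$, for every $\mathcal A$.

If $\mathcal A$ has no strictly positive point, then $\dom\Phi$ lies in the boundary of $\R^d_+$. This is clear when $v_D=0$. When $v_D\ne0$, the points of $\dom\Phi$ minimize $\ip{v_D}{\cdot}$ over $\R^d_+$. In both cases $Z=\emptyset$, so results that need a normal solution do not apply.
\end{exm}

\begin{exm}[Shadows that circle around the normal solution]\label{counter}
Fix any parameters satisfying Assumption \ref{asm} and Condition \ref{con}. Let $H=\R^2\times\R$, let $B$ be the normal cone of the plane $U=\R^2\times\{0\}$, and let $C=0$. \emph{There are a maximal monotone $A$ and a starting point such that $Z=\{0\}$ and $v_1=0$, while $\{w_n\}$ does not converge and $\lim\|w_n\|>0$.}\\

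\noindent\emph{Construction.} Let $S=2P_U-I$. Every firmly nonexpansive $R:H\to H$ equals $I-T$ for some maximal monotone $A$. Indeed, take $J_{\gamma A}=(P_U-R)\circ S$, for which $2J_{\gamma A}-I=(I-2R)\circ S$ is nonexpansive. We use $R=\nabla\varphi$, where
$$\varphi(s,\tau)=-\tau+\frac12\sum_{k\ge1}\alpha_k\Big[\big(\ip{s}{q_k}-\lambda_k\tau\big)_+^2+\big(-\ip{s}{q_k}-\lambda_k\tau\big)_+^2\Big].$$
Here $0\le\alpha_k\le2^{-k-2}$, $0\le\lambda_k\le1/k$, $q_k=(-\sin\vartheta_k,\cos\vartheta_k)$ and $\vartheta_k=\sum_{j\le k}1/j$. The function $\varphi$ is convex with $1$-Lipschitz gradient, so $R$ is firmly nonexpansive. The last coordinate of $R$ is at most $-1$, and $R(0)=(0,-1)$. Hence $v=(0,-1)$ and $0\in F_v$.

Start from $x_{-1}=x_0=x_1=((1,0),0)$, and write $w_n=(s_n,0)$. Comparing with the uniform motion of $0$ in \eqref{descent} gives $\|y_n+t_nv\|\le K_0$, where $K_0$ does not depend on the $\alpha_k$ and $\lambda_k$.

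Suppose that only the terms of index less than $k$ are present, all with $\lambda_j>0$. For large $N_0$, they vanish together with their gradients on
$$\Sigma=\{(s,\tau):\ \|s\|\le K_0,\ \tau\ge t_{N_0}-K_0\}\subset\R^2\times\R_+ .$$
This set contains $y_n$ for all $n\ge N_0$, whatever further terms are added. By \eqref{un}, the planar part of $u_n$ is a constant $s^{k-1}$ for $n\ge N_0$, and $s_n\to s^{k-1}$ by Lemma \ref{free}. Let $P_k$ be the projection of $\R^2$ onto $q_k^\perp$.\\

\noindent\emph{Claim.} Given $\epsilon>0$ and $N\ge N_0$, one can add the $k$th term, with $\alpha_k,\lambda_k>0$, so that $y_1,\dots,y_N$ move by at most $\epsilon$ and the new limit satisfies $\|s^k-P_ks^{k-1}\|\le\epsilon$.\\

\noindent To prove the claim, first take $\lambda_k=0$ and $\alpha_k>0$. For $n\ge N$ we have $r_n=(\alpha_k\ip{s_n}{q_k}q_k,-1)$. So the component of $u_n+t_nv$ orthogonal to $(q_k,0)$ is constant, while $r_n\to v$ forces $\ip{s_n}{q_k}\to0$. Hence $y_n+t_nv\to\bar y=(s',\tau')$, where $s'$ is the image under $P_k$ of the planar part of $u_N$. Finitely many iterates depend continuously on the coefficients. We may therefore fix $\alpha_k$ so small that $y_1,\dots,y_N$ move by less than $\epsilon/2$ and $\|s'-P_ks^{k-1}\|<\epsilon/2$.

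Let $\{\bar\xi_n\}$ be the uniform motion of $\bar y$. Then $\xi_n-\bar\xi_n\to0$, so $V(\xi_{N'}-\bar\xi_{N'})<\mu\epsilon^2/4$ for some $N'\ge N$. Choose $\lambda_k>0$ so small that this inequality persists and $y_1,\dots,y_N$ move by less than a further $\epsilon/2$. Since $s'\perp q_k$ and $\bar y_n\in\Sigma$, we still have $R\bar y_n=v$ for $n\ge N$. By \eqref{descent}, $V(\xi_n-\bar\xi_n)<\mu\epsilon^2/4$ for all $n\ge N'$. In the limit, $\|s^k-s'\|\le\epsilon/2$, and the claim is proved.\\

\noindent We have $P_k\cdots P_1(1,0)=\pi_k(\cos\vartheta_k,\sin\vartheta_k)$, where $\pi_k=\prod_{j\le k}\cos(1/j)$ decreases to some $\pi_\infty>0$. Starting with $s^0=(1,0)$, apply the claim repeatedly with $\epsilon_k=2^{-k-3}\pi_\infty$. After stage $k$, choose a large $N_k>N_{k-1}$ with $\|s_{N_k}-s^k\|\le\epsilon_k$, and use $N=N_k$ at the next stage. The gradients of the partial sums converge locally uniformly, so the orbit of the full $\varphi$ satisfies
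$$\|s_{N_k}-\pi_k(\cos\vartheta_k,\sin\vartheta_k)\|\le2\sum_j\epsilon_j=\pi_\infty/4 .$$
Every unit vector is a cluster point of $(\cos\vartheta_k,\sin\vartheta_k)$, so $\{w_n\}$ does not converge. Lemma \ref{bounded}, applied to two points of $\{0\}\times\R_+$, shows that $\|w_n\|$ converges. Its limit is at least $3\pi_\infty/4$. Finally, since $\lambda_k\to0$,
$$F_v=\{(s,\tau):|\ip{s}{q_k}|\le\lambda_k\tau\ \ \forall k\}=\{0\}\times\R_+ .$$
Thus $Z=\{0\}$ and $v_1=0$.
\end{exm}

\begin{rem}
The same $R$ arises in two ways from pairs of subdifferentials with $C=0$, because a nonexpansive gradient of a convex function is a proximal map.
\begin{itemize}
\item With $B=0$ and $J_{\gamma A}=I-R$, we have $v_1=v$, and $\{w_n+t_nv_1\}$ does not converge. So the requirement $v_1=0$ that accompanies (P) in Theorem \ref{main}(iii) cannot be dropped.
\item With $B$ the normal cone of $\{0\}$ and $J_{\gamma A}y=-R(-y)$, we have $v_1=0$, and $\{x_n+t_nv\}$ does not converge. So (P) cannot replace (Q) in Theorem \ref{main}(i).
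\end{itemize}
\end{rem}

\section{Final Remarks}\label{Sec5}
The convergence theory of the two-step inertial Davis--Yin method does not depend on the existence of a zero. For monotone inclusions, a normal solution takes the place of a zero, at the price of a structural hypothesis or a correction term. For coercive convex minimization, neither feasibility nor a multiplier is needed.\\

\noindent Two questions are not settled here. We do not know whether \eqref{coer} can be weakened to the absence of a duality gap, which suffices for the averaged result of \cite{RLY}. Also, when there are several minimizers and no multiplier, Theorem \ref{convex} identifies all weak cluster points as minimizers but does not assert that there is only one.

\end{document}
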